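\documentclass[12pt, oneside]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wkto}{\rightsquigarrow}

\begin{document}

\title[The Limits of Covariance-Based Conditions]{The Limits of Covariance-Based Conditions for Central Limit Theorems with Bounded Monotone Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what covariance bounds can guarantee about the normality of a sum of $[0,1]$-valued nondecreasing functions of independent variables. For a nonnegative symmetric matrix $C$, let $\kappa(C)$ be the largest fixed size of a random set of indices that contains each pair $i\neq j$ with probability at most $c_{ij}$. Among all such variables with off-diagonal covariances bounded by $C$, the worst Wasserstein error of the normal approximation to the sum is $\kappa(C)$, up to absolute constants. A central limit theorem therefore holds when $\kappa$ is negligible relative to the standard deviation of the sum. When it is not, and the variance diverges, we construct a counterexample whose off-diagonal covariances and total variance match those of the given array to any fixed relative accuracy. For fair coins whose correlations have off-diagonal row sums at most $2/3$, the match is exact. For these coins the criterion is strictly weaker than the affinity-set conditions of Chandrasekhar, Jackson, McCormick, and Thiyageswaran. A further construction shows that the criterion does not extend to all positively associated arrays.\\
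{\bf Keywords:} Central limit theorem, affinity sets, lower bounds, positive association, Stein's method
\end{abstract}

\maketitle

\section{Introduction}

A researcher who studies infections, adoption decisions, or exposure to treated peers seldom knows the joint law of the outcomes. Two facts are often easier to defend. Each outcome increases with a collection of independent shocks, and the covariance between any two outcomes obeys some bound. We ask when these facts are enough to make the total approximately normal.

\citet{CJMT}, henceforth CJMT, argue that conditions for normality should be stated through covariances. They give each observation an \emph{affinity set} that holds most of its covariance, and allow it to be weakly correlated with everything else. Their three assumptions, however, involve mixed third moments, mixed fourth moments, and a conditional expectation. They point out that matters simplify for binary variables and for positively correlated models such as diffusions. This leaves open how far the simplification can go, and whether affinity sets are needed at all.

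The closest earlier results concern positively associated variables. \citet{Newman} proved a central limit theorem for stationary associated fields with summable covariances, and \citet{CoxGrimmett} relaxed stationarity. \citet{Herrndorf} showed that normality can fail when the covariance sum diverges slowly; see \citet{Bulinski} for criteria in that regime. \citet{GW} obtained explicit Wasserstein bounds, and \citet{MW} treat approximate association. The standard argument in this literature divides the observations into small blocks with negligible covariance between blocks. A second literature uses dependency graphs, with recent advances by \citet{JL}, \citet{CSZ}, and \citet{Janisch}. Its bounds require small neighborhoods. None of these approaches applies when each observation spreads a substantial share of its covariance evenly over most of the population.

We show that, for bounded increasing functions of independent variables, the question has an exact answer. Imagine one common shock that strikes a randomly chosen group. If it strikes both $i$ and $j$ with some probability, it adds at most that probability to their covariance. We call the size of the largest group that can be accommodated in this way the \emph{shock size} $\kappa$. Informally, our results are as follows.
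\begin{enumerate}
\item For every matrix of covariance bounds, the worst error in the normal approximation of the unnormalized sum has order $\kappa$. A single type of common shock is as harmful as any monotone model can be.
\item Writing $\sigma$ for the standard deviation of the sum, the condition $\kappa=o(\sigma)$ is sufficient for normality. As a condition on covariances it is also necessary, in the two senses given in Theorem \ref{thm:iff}.
\item Association cannot replace the assumption of underlying independent variables. For every $\epsilon>0$ there are $n$ associated fair coins with $\sigma$ of order $\sqrt n$, with $\kappa\le n^{\epsilon}$, and with a non-normal limit.
\end{enumerate}

An example shows how the criterion differs from local conditions. Split $n$ fair coins into $r\geq 2$ equal groups. Let coins in the same group be uncorrelated, and give every other pair correlation $1/(2n)$. No choice of affinity sets satisfies the assumptions of CJMT. Yet every monotone model with these correlations is asymptotically normal if and only if $r=o(\sqrt n)$.

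Several ingredients of the proofs are borrowed. Combining Stein's method with Gaussian integration by parts follows \citet{NP}, \citet{Chatterjee}, and \citet{PT}. The principle that first-order influences of increasing functions control second-order ones goes back to \citet{Talagrand}, and \citet{Eldan} studies it with stochastic calculus. Poisson shocks are a standard way to generate correlated binary variables \citep{PPS,FGS}. The main new steps are Lemmas \ref{lem:tail}--\ref{lem:qv}, which derive concentration of a quadratic variation from the covariance matrix alone. Finally, \citet{Kahn} and \citet{Gladkov} showed, with an example on three variables, that associated laws need not arise from independent ones. Our third result shows that the two classes can have different limit theorems at the same covariance matrix.

Section \ref{sec:theorems} states the results. Section \ref{sec:models} compares them with affinity sets and treats the example above. Section \ref{sec:applications} gives two applications, and Section \ref{sec:discussion} describes what is not covered. The main proofs are in the Appendix.

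\section{The Theorems}\label{sec:theorems}

For a random vector $X\in[0,1]^n$, write $Z_i=X_i-\E X_i$, $S=\sum_i Z_i$, and $\sigma^2=\var(S)$. In a triangular array these depend on $n$, and we omit that index when we can. The array is \emph{asymptotically normal} if $S/\sigma\wkto\Nrm(0,1)$. The Wasserstein distance $d_W$ is the supremum of differences of expectations over $1$-Lipschitz functions. Point masses count as normal laws. The letter $L$ denotes an absolute constant, which may change between appearances.

\subsection{Monotone Arrays and the Shock Size}

We call $X\in[0,1]^n$ \emph{monotone} if it is a limit in distribution of vectors $(f_1(\xi),\dots,f_n(\xi))$, where $\xi$ has finitely many independent real coordinates and each $f_i$ is Borel, $[0,1]$-valued, and nondecreasing in every coordinate. Each $f_i$ may depend on all coordinates of $\xi$, and no smoothness is required. By martingale convergence, countably many coordinates are also allowed. The class contains every law on $\{0,1\}^n$ that satisfies the FKG lattice condition \citep[Proposition 3.1]{Gladkov}.

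A vector is \emph{associated} if any two bounded nondecreasing functions of it have nonnegative covariance. Monotone vectors are associated \citep{EPW}.

Let $C=(c_{ij})$ be a symmetric $n\times n$ matrix with nonnegative entries. Its \emph{shock size} $\kappa(C)$ is the largest $D\in\{1,\dots,n\}$ for which there is a random set $\K\subseteq\{1,\dots,n\}$ with
\begin{equation}\label{eq:kappa}
|\K|=D\quad\text{and}\quad \Pr(i\in\K,\ j\in\K)\le c_{ij}\quad\text{for all } i\neq j.
\end{equation}
Summing \eqref{eq:kappa} against weights $y_{ij}\geq0$ shows that, for $2\le D\le n$,
\begin{equation}\label{eq:dual}
\sum_{i\neq j}y_{ij}c_{ij}<\min_{|K|=D}\ \sum_{i\neq j\in K}y_{ij}\quad\Longrightarrow\quad\kappa(C)<D.
\end{equation}
By the separating hyperplane theorem, such weights exist whenever $\kappa(C)<D$. Two bounds are immediate. First, $\kappa(C)$ is at most the size of the largest set on which all off-diagonal entries are positive. Second, if $C$ is the covariance matrix of $X$, then $\kappa(\kappa-1)\le\sigma^2$, so $\kappa\le\sigma+1$.

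\subsection{The Two-Sided Bound}

\begin{theorem}\label{thm:main}
Let $C$ be any symmetric $n\times n$ matrix with nonnegative entries.
\begin{itemize}
\item[(a)] Every monotone $X\in[0,1]^n$ with $\cov(X_i,X_j)\le c_{ij}$ for all $i\neq j$ satisfies
\[
d_W\big(S,\Nrm(0,\sigma^2)\big)\le L\,\kappa(C).
\]
\item[(b)] There is a monotone $X\in\{0,1\}^n$ with $\cov(X_i,X_j)\le c_{ij}$ for all $i\neq j$, with $\sigma^2\le2\kappa(C)^2$, and such that $S$ is at Wasserstein distance at least $\kappa(C)/(4e)$ from every normal law.
\end{itemize}
\end{theorem}

The next result shows that nearly exact, or exact, knowledge of the covariances does not allow a weaker condition. Call a symmetric matrix $C$ a \emph{coin matrix} if
\[
c_{ii}=\tfrac14,\qquad c_{ij}\geq0,\qquad \sum_{j\neq i}c_{ij}\le\tfrac16\quad\text{for all } i.
\]
A $[0,1]$-valued variable with variance $1/4$ is a fair coin, which explains the name. For such matrices $n/4\le\sigma^2\le 5n/12$.

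\begin{theorem}\label{thm:iff}\ 
\begin{itemize}
\item[(a)] Take a monotone array with covariance matrices $C_n$ and $\sigma_n\to\infty$, and fix $\alpha\in(0,1)$. Consider all monotone arrays whose off-diagonal covariances, and whose variance of the sum, each lie between $1-\alpha$ and $1$ times those of the given array. All of them are asymptotically normal if and only if $\kappa(C_n)=o(\sigma_n)$.
\item[(b)] Let $C_n$ be any sequence of $n\times n$ coin matrices. Monotone arrays with covariance matrices exactly $C_n$ exist. All of them are asymptotically normal if and only if $\kappa(C_n)=o(\sqrt n)$.
\end{itemize}
\end{theorem}

Newman's theorem uses only association, so one might expect the same of Theorem \ref{thm:main}(a). This is false, even for coin matrices.

\begin{theorem}\label{thm:assoc}
For every $\epsilon\in(0,1)$ there is an associated array of fair coins, defined for all large $n$, such that
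\begin{itemize}
\item[(i)] $0\le\cov(X_i,X_j)\le1/(8n)$ for all $i\neq j$;
\item[(ii)] every set of pairwise positively correlated coins has at most $n^\epsilon$ members, so that $\kappa\le n^\epsilon$; and
\item[(iii)] $S/\sqrt n$ converges in distribution to a non-normal law.
\end{itemize}
\end{theorem}

Monotone arrays with these same covariance matrices exist, and all of them satisfy $d_W(S/\sigma,\Nrm(0,1))\le Ln^{\epsilon-1/2}$.

The sufficient condition carries over to vectors, and hence to contrasts between monotone sums.

\begin{corollary}\label{cor:vector}
Fix $p$. Let $(X_{i,d})\in[0,1]^{np}$ be monotone with covariance matrix $C_n$, and let $S^n\in\R^p$ have coordinates $\sum_i(X_{i,d}-\E X_{i,d})$. If $\kappa(C_n)=o(s_n)$ and $\var(S^n)/s_n^2\to\Sigma$, then $S^n/s_n\wkto\Nrm(0,\Sigma)$.
\end{corollary}

\section{Models of Dependence}\label{sec:models}

\subsection{Affinity Sets}\label{sec:affinity}

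\subsubsection{Environment}
Give each $i$ a set $\A_i\ni i$, and put
\[
Y_i=\sum_{j\in\A_i}Z_j,\qquad \Omega=\sum_i\E[Z_iY_i],\qquad \Theta=\sum_i\sum_{j\notin\A_i}\cov(Z_i,Z_j).
\]
In the scalar case, the three assumptions of CJMT are
\begin{align}
\sum_i\E\big[|Z_i|Y_i^2\big]&=o(\Omega^{3/2}),\tag{A1}\\
\var\Big(\sum_iZ_iY_i\Big)&=o(\Omega^2),\tag{A2}\\
\sum_i\E\big|(S-Y_i)\,\E[Z_i\mid S-Y_i]\big|&=o(\Omega).\tag{A3}
\end{align}

\subsubsection{Application of Theorem \ref{thm:main}}
Let $X$ be monotone, and suppose that $|\A_i|\le D$ for all $i$. A set of size $\kappa$ contains at least $\kappa(\kappa-D)$ ordered pairs $(i,j)$ with $j\notin\A_i$. By \eqref{eq:kappa}, $\kappa(\kappa-D)\le\Theta$, and so
\begin{equation}\label{eq:affinity}
\kappa\le D+\sqrt\Theta.
\end{equation}
Thus $D=o(\sigma)$ and $\Theta=o(\sigma^2)$ suffice for normality, with no higher moments or conditional expectations to check.

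For coin matrices, (A1) and (A3) imply our condition. Here $\Omega\le\sigma^2\le n$, $|Z_i|=1/2$, and $\E Y_i^2\geq|\A_i|/4$. Also $\Theta$ is at most the left side of (A3). Hence the two assumptions give
\begin{equation}\label{eq:forced}
\sum_i|\A_i|=\epsilon_nn^{3/2}\ \text{ with }\epsilon_n\to0,\qquad\Theta=o(n).
\end{equation}
At most $\sqrt{\epsilon_n}\,n$ of the sets have more than $\sqrt{\epsilon_nn}$ members. Replacing those by singletons increases $\Theta$ by $o(n)$, and \eqref{eq:affinity} then gives $\kappa=o(\sqrt n)$. In particular, for monotone arrays with coin matrices, the central limit theorem of CJMT holds without (A2).

\subsection{Dense Dependence}

\subsubsection{Environment}
Divide the indices into $r\geq2$ groups of size $g=n/r$. Let $C$ be the coin matrix whose off-diagonal entries are $0$ within groups and $1/(8n)$ across groups. For any affinity sets,
\[
\Theta\geq\frac{n(n-g)-\sum_i|\A_i|}{8n}\geq\frac n{16}-\frac1{8n}\sum_i|\A_i|.
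\]
This contradicts \eqref{eq:forced}, so (A1) and (A3) cannot both hold.

\subsubsection{Application of Theorem \ref{thm:iff}}
A set $\K$ as in \eqref{eq:kappa} meets each group at most once, so $\kappa\le r$. Conversely, choose $D\le r$ groups uniformly and one uniform member of each. A pair from different groups is chosen with probability $D(D-1)/(r(r-1)g^2)\le D^2/n^2$. Therefore
\[
\min\big\{r,\lfloor\sqrt{n/8}\rfloor\big\}\le\kappa\le r,
\]
and these covariances force normality of monotone arrays exactly when $r=o(\sqrt n)$.

Now let $r\to\infty$ with $r=o(\sqrt n)$. Raising the zero entries to $1/(8n)$ adds only $o(\sigma^2)$ to the total covariance, but it produces the case $r=n$, where normality can fail. So an exact criterion cannot be insensitive to changes of total size $o(\sigma^2)$ in the covariances.

\section{Applications}\label{sec:applications}

\subsection{Diffusion on a Network}

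\subsubsection{Environment}
Links form, nodes are seeded, and links transmit, all independently and with arbitrary probabilities. A node is infected if a transmitting path of length at most $T$ reaches it from a seed. We observe infection indicators for $n$ of the nodes. This includes SIR diffusion on a fixed graph or a stochastic block model, provided that seeding is independent across nodes.

\subsubsection{Application of Theorem \ref{thm:main}}
The indicators are monotone, so the number infected is asymptotically normal whenever $\kappa=o(\sigma)$. The lower bound is attained within this class as well. The vector that proves Theorem \ref{thm:main}(b) is a one-period diffusion in which unobserved hubs are seeded and infect all their neighbors. Knowing that the data come from such a diffusion therefore does not improve the order of the worst-case error.

\subsection{Two-Sided Experiments}

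\subsubsection{Environment}
Each buyer--seller pair receives an independent treatment. A participant's outcome lies in $[0,1]$ and is an arbitrary nondecreasing function of the treatments of the pairs to which that participant belongs. Every buyer may be correlated with every seller.

\subsubsection{Application of Theorem \ref{thm:main}}
Any three participants include two on the same side, and those two are independent. Hence $\kappa\le2$ and $d_W(S/\sigma,\Nrm(0,1))\le L/\sigma$. This is the same order as for independent fair coins.

\section{Discussion}\label{sec:discussion}

For bounded monotone arrays, the shock size identifies what covariance bounds can guarantee. Affinity sets correspond to one choice of weights in \eqref{eq:dual}, and other choices reach models with no local structure.

Some limits of the results should be noted. The tolerance $\alpha$ in Theorem \ref{thm:iff}(a) cannot be removed in general. Take $r$ independent fair coins and $r$ copies of their average. Then $\sigma=\sqrt r$, and a uniform subset of the copies shows that $\kappa\geq\lfloor\sqrt r/2\rfloor$. But the exact covariance matrix forces $S$ to be twice the centered sum of $r$ uncorrelated coins, which is asymptotically normal in any monotone model. Next, the example in Theorem \ref{thm:main}(b) has standard deviation of order $\kappa$. If a larger variance is prescribed, we do not claim that $\kappa/\sigma$ is the best rate for each matrix, and blocking bounds such as that of \citet{GW} can be smaller. Finally, we do not treat unbounded outcomes, and we leave open which covariance matrices force normality of all bounded associated arrays. Theorem \ref{thm:assoc} shows that the answer differs from the monotone one.

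\appendix

\section{Proof of Theorem \ref{thm:main}(a) and Corollary \ref{cor:vector}}

We reveal the independent variables gradually, along a Brownian motion. Lemma \ref{lem:tail} shows that, at each time, most of the influence of each coordinate falls on about $\kappa$ outcomes. These outcomes are random and change over time. Lemma \ref{lem:key} deduces that the influences are nearly uncorrelated with functions of the sum. Lemma \ref{lem:qv} then shows that the quadratic variation of the sum is nearly constant.

\subsection*{Reduction and notation}
By quantile transforms, the independent variables may be taken to be standard normal. Convolving each $f_i$ with a narrow Gaussian density preserves monotonicity and the range $[0,1]$, gives bounded derivatives of all orders, and converges to $f_i$ almost everywhere as the width shrinks. So, for fixed $n$, any monotone $X$ is a limit in distribution of smooth ones. Along such a sequence the covariances and $d_W(S,\Nrm(0,\sigma^2))$ converge. The set of laws of $\K$ is compact and \eqref{eq:kappa} is a closed condition, so the approximating covariance matrices eventually have shock size at most $\kappa(C)$.

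We may therefore assume that $X_i=f_i(B_1)$, where $B$ is a standard Brownian motion in $\R^m$ and the $f_i$ are smooth as above. We may also assume that $C$ is the covariance matrix of $X$ and that $\sigma>0$. Put
\[
W=S/\sigma,\qquad D=\kappa(C)+1,\qquad\delta=D/\sigma.
\]
It suffices to prove $d_W(W,\Nrm(0,1))\le L\delta$.

Write $\E_t$ and $\cov_t$ for conditioning on the path up to time $t$. Time integrals run over $[0,1]$ unless marked otherwise. Let $\Hs$ be the Hilbert space of progressively measurable $\R^m$-valued processes with inner product $\langle u,v\rangle=\E\int u\cdot v\,dt$ and norm $\|\cdot\|$. We write $|u|$ for Euclidean length and $\bar u$ for the coordinatewise absolute value. If $F=f(B_1)$, with $f$ bounded and $C^1$ with bounded gradient, put $\nabla F=(\nabla f)(B_1)$. The Clark--Ocone formula $F=\E F+\int\E_t[\nabla F]\cdot dB$ and the It\^o isometry give
\begin{equation}\label{eq:ibp}
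\E\Big[F\int u\cdot dB\Big]=\E\int u\cdot\nabla F\,dt\qquad(u\in\Hs).
\end{equation}
Define
\[
a_i(t)=\E_t\nabla X_i,\qquad b(t)=\E_t\nabla W=\sigma^{-1}\sum_ia_i(t).
\]
These processes have nonnegative coordinates, $c_{ij}=\langle a_i,a_j\rangle$, and $\|b\|=1$.

For $k\le m$, let $I_k(t)$ consist of the $\min(D,n)$ indices $i$ with the largest $a_{i,k}(t)$, with ties broken by index. For $u\in\Hs$, define $u^{(i)}$ by $u^{(i)}_k=u_k\one\{i\in I_k\}$. Then
\begin{equation}\label{eq:overlap}
\sum_i\|u^{(i)}\|^2\le D\|u\|^2.
\end{equation}
Finally, let $b^{\rm out}=\sigma^{-1}\sum_i(a_i-a_i^{(i)})$, so that $\sigma b_k^{\rm out}=\sum_{i\notin I_k}a_{i,k}$.

\begin{lem}\label{lem:tail}
$\|b^{\rm out}\|\le\delta$.
\end{lem}

\begin{proof}
Assume $D<n$, since otherwise $b^{\rm out}=0$. We use a rounding fact \citep{DT,Srinivasan}: if $p\in[0,1]^n$ has sum $D$, then some random $D$-set contains each pair $i\neq j$ with probability at most $p_ip_j$. To see this, take the first two fractional coordinates of $p$. Add a mean-zero amount to one and subtract it from the other, where the amount takes the two extreme values that keep both in $[0,1]$. At least one coordinate becomes an integer, and no product $p_ip_j$ with $i\ne j$ increases in expectation. Repeating this at most $n$ times gives the set. Its law is a Borel function of $p$.

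Fix $k$, $t$, and a path for which $b_k^{\rm out}(t)>0$. Let $h>0$ be the $D$th largest of the $a_{i,k}(t)$, and put
\[
a_i'=\min\{a_{i,k}(t),h\},\qquad T_k(t)=\sum_ia_i'=Dh+\sigma b_k^{\rm out}(t).
\]
Rounding $p_i=Da'_i/T_k(t)$ gives a law $\mu_{k,t}$ on $D$-sets under which the pair $i\ne j$ has probability at most $D^2a_{i,k}a_{j,k}/T_k^2$. Where $b_k^{\rm out}(t)=0$, set $T_k(t)=0$ and take any fixed law. The measure
\[
\mu=\sum_k\E\int\big(T_k(t)/D\big)^2\mu_{k,t}\,dt
\]
gives mass at most $\langle a_i,a_j\rangle=c_{ij}$ to the sets containing both $i$ and $j$. If its total mass were at least $1$, normalizing it would give $\kappa(C)\geq D$, which is false. Hence $\sigma^2\|b^{\rm out}\|^2\le\sum_k\E\int T_k^2\,dt<D^2$.
\end{proof}

For a bounded random variable $F$, define $R[F]$ by
\[
R_k[F](t)=\sigma^{-1}\sum_{i\in I_k(t)}\cov_t(\partial_kX_i,F).
\]
Since $\partial_kX_i\geq0$, for $|F|\le1$ we have
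\begin{equation}\label{eq:out}
|\cov_t(\partial_kX_i,F)|\le2a_{i,k}(t),\qquad\big|\cov_t(\partial_kW,F)-R_k[F](t)\big|\le2b_k^{\rm out}(t).
\end{equation}

\begin{lem}\label{lem:key}
If $\phi$ is $C^1$ with $|\phi|\le1$ and $|\phi'|\le\theta$, where $\theta>0$, then
\[
\|R[\phi(W)]\|\le L(\theta+\sqrt\theta)\,\delta.
\]
\end{lem}

\begin{proof}
Write $F=\phi(W)$ and fix $u\in\Hs$ with $\|u\|\le1$. Let $\tau_i$ be the first time that $|\int_0^tu^{(i)}\cdot dB|$ reaches $\theta^{-1/2}$, with $\tau_i=\infty$ if this does not happen by time $1$. Put
\[
v_i=u^{(i)}\one\{t\le\tau_i\},\qquad w_i=u^{(i)}-v_i,\qquad U_i(t)=\int_0^tv_i\cdot dB.
\]
Then $|U_i|\le\theta^{-1/2}$. By Chebyshev's and Doob's inequalities,
\begin{equation}\label{eq:stop}
\Pr(\tau_i\le1)\le\theta\|u^{(i)}\|^2,\qquad\E\sup_tU_i(t)^2\le4\|u^{(i)}\|^2.
\end{equation}
We bound the contributions of $w_i$ and $v_i$ to
\[
\sigma\langle u,R[F]\rangle=\sum_i\E\int(v_i+w_i)\cdot\cov_t(\nabla X_i,F)\,dt.
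\]

By \eqref{eq:out} and \eqref{eq:ibp}, the contribution of $w_i$ is at most, in absolute value,
\[
2\langle\bar w_i,a_i\rangle=2\E\Big[Z_i\int\bar w_i\cdot dB\Big]\le2\Pr(\tau_i\le1)^{1/2}\|u^{(i)}\|\le2\sqrt\theta\,\|u^{(i)}\|^2.
\]
Here we used $|Z_i|\le1$ and the fact that the stochastic integral vanishes unless $\tau_i\le1$. By \eqref{eq:overlap}, these terms sum to at most $2\sqrt\theta D$.

The contribution of $v_i$ is $J_i=\E\int F\,v_i\cdot(\nabla X_i-a_i)\,dt$. We compute $\E[FZ_iU_i(1)]$ in two ways. Applying \eqref{eq:ibp} to $FZ_i$ gives
\[
\E[FZ_iU_i(1)]=\E\int v_i\cdot(F\nabla X_i+Z_i\nabla F)\,dt.
\]
With $M_i(t)=\E_tZ_i$, the product rule gives $Z_iU_i(1)=\int(M_iv_i+U_ia_i)\cdot dB+\int v_i\cdot a_i\,dt$. Applying \eqref{eq:ibp} to $F$ then gives
\[
\E[FZ_iU_i(1)]=\E\int(M_iv_i+U_ia_i)\cdot\nabla F\,dt+\E\int F\,v_i\cdot a_i\,dt.
\]
Equating the two expressions,
\[
J_i=\E\int\big((M_i-Z_i)v_i+U_ia_i\big)\cdot\nabla F\,dt.
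\]
Now $|M_i-Z_i|\le1$, and monotonicity gives $|\partial_kF|\le\theta\,\partial_kW$. After taking absolute values, all factors other than $\partial_kW$ are adapted, and $\E_t\partial_kW=b_k$. Using $a_i^{(i)}\cdot b=a_i\cdot b^{(i)}$, we obtain
\begin{equation}\label{eq:three}
\theta^{-1}|J_i|\le\langle\bar v_i,b\rangle+\big\langle|U_i|(a_i-a_i^{(i)}),b\big\rangle+\big\langle a_i,|U_i|b^{(i)}\big\rangle.
\end{equation}
The first terms sum over $i$ to at most $D\langle\bar u,b\rangle\le D$. The second terms sum to at most $\theta^{-1/2}\sigma\langle b^{\rm out},b\rangle\le\theta^{-1/2}D$, by Lemma \ref{lem:tail}. For the third, use \eqref{eq:ibp}, $|Z_i|\le1$, the Burkholder--Davis--Gundy inequality $\E|\int h\cdot dB|\le L\E(\int|h|^2dt)^{1/2}$, and \eqref{eq:stop}:
\begin{align*}
\big\langle a_i,|U_i|b^{(i)}\big\rangle&=\E\Big[Z_i\int|U_i|b^{(i)}\cdot dB\Big]\\
&\le L\,\E\Big[\sup_t|U_i(t)|\Big(\int|b^{(i)}|^2dt\Big)^{1/2}\Big]\le L\|u^{(i)}\|\,\|b^{(i)}\|.
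\end{align*}
By Cauchy--Schwarz and \eqref{eq:overlap}, these terms sum to at most $LD$. Altogether, $\sigma|\langle u,R[F]\rangle|\le L(\theta+\sqrt\theta)D$. Take the supremum over $u$.
\end{proof}

\begin{lem}\label{lem:qv}
$\E\big|\int|b|^2dt-1\big|\le L\delta$.
\end{lem}

\begin{proof}
Let $G$ be an independent standard normal variable, with distribution function $\Phi$. For $v\geq1$ put $H(z,v)=\E|z+\sqrt v\,G|$, and let primes denote derivatives in $z$. Then $\partial_vH=H''/2$, and
\begin{equation}\label{eq:fourier}
\begin{aligned}
H'(z,v)&=2\Phi(z/\sqrt v)-1=\frac2\pi\int_0^\infty\frac{\sin\theta z}{\theta}\,e^{-v\theta^2/2}\,d\theta,\\
\sqrt v\,H''(z,v)&=\sqrt{2/\pi}\,e^{-z^2/(2v)}=\frac2\pi\int_0^\infty\sqrt v\cos(\theta z)\,e^{-v\theta^2/2}\,d\theta.
\end{aligned}
\end{equation}
Define
\[
W_t=\E_tW,\qquad V_t=1+\int_0^t|b(s)|^2ds,\qquad\rho_t=\E_tH(W-W_t,V_t).
\]
We show that $\rho_t$ is nearly constant in time.

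Write $W=w(B_1)$. Then $\rho_t=\Psi(t,B_t,W_t,V_t)$, where
\[
\Psi(t,x,y,v)=\E H\big(w(x+B_1-B_t)-y,\,v\big).
\]
This function is smooth and satisfies $\partial_t\Psi+\frac12\Delta_x\Psi=0$. Along the process, with $H'$ and $H''$ evaluated at $(W-W_t,V_t)$,
\begin{gather*}
\nabla_x\Psi=\E_t[H'\nabla W],\qquad\partial_y\Psi=-\E_tH',\\
\tfrac12\partial_y^2\Psi+\partial_v\Psi=\E_tH'',\qquad\nabla_x\partial_y\Psi=-\E_t[H''\nabla W].
\end{gather*}
Since $dW_t=b\cdot dB$, It\^o's formula gives
\begin{equation}\label{eq:ito}
d\rho_t=\zeta\cdot dB-V_t^{-1/2}\,b\cdot q\,dt,
\end{equation}
where $\zeta=\cov_t(\nabla W,H')$ and $q=\cov_t(\nabla W,\sqrt{V_t}H'')$.

For $v\geq1$, both $\theta^{-1}e^{-v\theta^2/2}$ and $\sqrt v\,e^{-v\theta^2/2}$ are at most $\theta^{-1}e^{-\theta^2/4}$. Insert $z=W-W_t$ in \eqref{eq:fourier} and expand the sine and cosine, noting that $W_t$ and $V_t$ are known at time $t$. Together with \eqref{eq:out}, this shows that $|\zeta_k|$ and $|q_k|$ are each at most
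\[
2b_k^{\rm out}+\int_0^\infty\Big(\big|R_k[\sin\theta W]\big|+\big|R_k[\cos\theta W]\big|\Big)\theta^{-1}e^{-\theta^2/4}\,d\theta.
\]
By Minkowski's inequality and Lemmas \ref{lem:tail} and \ref{lem:key},
\begin{equation}\label{eq:small}
\|\zeta\|+\|q\|\le L\delta+L\delta\int_0^\infty(1+\theta^{-1/2})e^{-\theta^2/4}\,d\theta\le L\delta.
\end{equation}
We also have $|q|\le|b|$ pointwise, because $\partial_kW\geq0$ and $0\le\sqrt vH''\le1$.

Put $s=\sqrt{V_1}$ and $s_0=\sqrt{\pi/2}\,\rho_0$. Then $\rho_1=\sqrt{2/\pi}\,s$. Since $\rho_0=\E|W+G|\le\sqrt2$, the constant $s_0$ is less than $2$. Let
\[
N=\int\zeta\cdot dB,\qquad Q=\Big(\int|q|^2dt\Big)^{1/2},\qquad J=\int V_t^{-1/2}|b|\,|q|\,dt.
\]
By \eqref{eq:ito}, $|s-s_0|\le2(|N|+J)$. Cauchy--Schwarz gives $J\le Qs$. The bound $|q|\le|b|$ and H\"older's inequality give a second estimate:
\[
J\le\int|q|^{1/2}|b|^{3/2}V_t^{-1/2}dt\le Q^{1/2}\Big(\int V_t^{-2/3}\,dV_t\Big)^{3/4}\le3\sqrt{Qs}.
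\]
If $s\le4$, the first estimate yields $|s-s_0|\le2|N|+8Q$. If $s>4$, the second yields
\[
s/2\le s-s_0\le2|N|+6\sqrt{Qs}\le2|N|+s/4+36Q.
\]
In both cases $|s-s_0|\le L(|N|+Q)$, so $\E(s-s_0)^2\le L\delta^2$ by \eqref{eq:small}. Since $\E s^2=2$, Cauchy--Schwarz gives $\E|V_1-s_0^2|\le L\delta$. Finally, $\E|V_1-2|=\E|V_1-\E V_1|\le2\E|V_1-s_0^2|$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}(a)}]
By Stein's lemma \citep{Ross}, $d_W(W,\Nrm(0,1))$ is at most the supremum of $|\E[Wg(W)-g'(W)]|$ over $C^2$ functions $g$ with $|g'|\le1$ and $|g''|\le2$. For such $g$, \eqref{eq:ibp} gives
\begin{align*}
\E[Wg(W)]&=\E\int g'(W)\,b\cdot\nabla W\,dt\\
&=\E\Big[g'(W)\int|b|^2dt\Big]+\E\int b\cdot\cov_t\big(\nabla W,g'(W)\big)\,dt.
\end{align*}
By Lemma \ref{lem:qv}, the first term is within $L\delta$ of $\E g'(W)$. By \eqref{eq:out}, the second is at most $2\|b^{\rm out}\|+\|R[g'(W)]\|$ in absolute value. This is at most $L\delta$ by Lemmas \ref{lem:tail} and \ref{lem:key}.
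\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:vector}}]
For $u\in[0,1]^p$, the vector $(u_dX_{i,d})$ is monotone with covariances bounded by $C_n$. Hence $u\cdot S^n/s_n\wkto\Nrm(0,u'\Sigma u)$. The vectors $S^n/s_n$ are tight. Any subsequential limit has normal coordinates, so its moment generating function is entire. This function equals $e^{u'\Sigma u/2}$ on $[0,1]^p$, and hence everywhere.
\end{proof}

\section{Proofs of the Lower Bounds}

We use Cram\'er's decomposition theorem: if a sum of two independent variables is normal, then each is normal.

Given rates $\lambda_K\geq0$ for the sets $K\subseteq\{1,\dots,n\}$, let each $K$ receive an independent Poisson$(\lambda_K)$ number of shocks. Put $X_i=1$ if some set containing $i$ receives a shock, and $X_i=0$ otherwise. This \emph{shock model} is monotone. With $\ell_i=\sum_{K\ni i}\lambda_K$ and $\ell_{ij}=\sum_{K\ni i,j}\lambda_K$, we have $\Pr(X_i=0)=e^{-\ell_i}$ and, for $i\ne j$,
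\begin{equation}\label{eq:shock}
\cov(X_i,X_j)=e^{-\ell_i-\ell_j}(e^{\ell_{ij}}-1)\le1-e^{-\ell_{ij}}\le\ell_{ij}.
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}(b)}]
Let $\K$ satisfy \eqref{eq:kappa} with $D=\kappa$, and take $\lambda_K=\Pr(\K=K)$. The covariance bounds follow from \eqref{eq:shock}. The total number $N$ of shocks is Poisson$(1)$, and $T=\sum_iX_i\le\kappa N$, so $\sigma^2\le2\kappa^2$. The variable $T$ never lies in $(0,\kappa)$, and it takes each of the values $0$ and $\kappa$ with probability at least $1/e$.

Let $Y$ be any normal variable and $d=d_W(T,Y)$. Put $h(x)=(\kappa/2-|x|)_+$ and $\psi(z)=\E h(Y-z)$. Comparing with $T$ gives $\psi(\kappa/2)\le d$, while $\psi(0)$ and $\psi(\kappa)$ are at least $\kappa/(2e)-d$. The function $\psi$ is nonincreasing in $|z-\E Y|$, so $\psi(\kappa/2)\geq\min\{\psi(0),\psi(\kappa)\}$. Hence $d\geq\kappa/(4e)$.
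\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:iff}}]
In both parts, sufficiency follows from Theorem \ref{thm:main}(a). For necessity, recall that $\kappa\le\sigma+1$. If $\kappa\neq o(\sigma)$, we may thus work along a subsequence on which $\kappa/\sigma\to c\in(0,1]$.

(a) Let $X$ be the given vector, and let $Y$ be an independent vector supplied by Theorem \ref{thm:main}(b) for $C_n$. Put $\beta=\alpha/2$ and $X'=(1-\beta)X+\beta Y$. This vector is monotone. Its off-diagonal covariances lie between $(1-\beta)^2$ and $(1-\beta)^2+\beta^2$ times those of $X$. For large $n$ we have $2\kappa^2\le3\sigma^2$, so the variance of its sum lies between $(1-\beta)^2$ and $(1-\beta)^2+3\beta^2$ times $\sigma^2$. All these factors belong to $[1-\alpha,1]$. For the remaining $n$, take $X'=X$.

Pass to a further subsequence on which the ratio of the variances converges, and on which the centered sums of $X$ and $Y$, divided by $\sigma$, converge in distribution. Their second moments are bounded, so they also converge in $d_W$. The limit for $Y$ is then at distance at least $c/(4e)$ from every normal law. By Cram\'er's theorem, the limit for $X'$ is not normal.

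(b) For $i\neq j$ put $\ell_{ij}=\log(1+4c_{ij})$. Then $c_{ij}\le\ell_{ij}\le4c_{ij}$, and so $\sum_{j\neq i}\ell_{ij}\le2/3<\log2$. By \eqref{eq:shock}, any shock model with these $\ell_{ij}$ and with all $\ell_i=\log2$ has covariance matrix $C_n$. One such model gives rate $\ell_{ij}$ to each pair and the remaining rate to singletons. This proves existence.

Along the subsequence, $\kappa\geq3$ eventually. Let $\K$ satisfy \eqref{eq:kappa} with $D=\kappa$, and write $p_i=\Pr(i\in\K)$ and $p_{ij}=\Pr(i,j\in\K)$. Note that
\[
(\kappa-1)p_i=\sum_{j\neq i}p_{ij}\le1/6.
\]
Give each $\kappa$-set $K$ the rate $\Pr(\K=K)$, each pair the rate $\ell_{ij}-p_{ij}$, and each singleton the rate
\[
\log2-\sum_{j\neq i}\ell_{ij}+(\kappa-2)p_i.
\]
These rates are nonnegative, and they produce the required $\ell_i$ and $\ell_{ij}$. So the resulting vector $X$ has covariance matrix exactly $C_n$.

Let $X^0$ be generated by the pairs and singletons alone, with centered sum $S^0$. By \eqref{eq:shock}, $\var(\sum_{i\in A}X_i^0)\le|A|$ for every fixed set $A$. The large shocks are independent of $X^0$ and consist of $N\sim{\rm Poisson}(1)$ independent copies of $\K$. If $U$ is their union, then
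\[
\sum_i(X_i-X_i^0)=\sum_{i\in U}(1-X_i^0).
\]
Given the large shocks, this variable has mean $\frac12\sum_{i\in U}e^{p_i}$ and variance at most $|U|\le N\kappa$. Moreover $p_i=O(1/\kappa)$, and
\[
0\le\E(N\kappa-|U|)\le\E\binom N2\sum_ip_i^2=O(1).
\]
It follows that
\[
\E\Big|S-S^0-\frac\kappa2(N-1)\Big|=O(\sqrt\kappa)=o(\sigma).
\]
The variables $S^0/\sigma$ are tight and independent of $N$. So along a further subsequence, the limit of $S/\sigma$ has $\frac c2(N-1)$ as an independent summand. By Cram\'er's theorem it is not normal.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:assoc}}]
We build a Gaussian vector with nonnegative correlations that has a common factor but no large set of pairwise correlated coordinates. The first step is the polynomial argument of \citet{FW}, and the second is a random product construction as in \citet{AS}.

\emph{Step 1: a kernel with many zeros.} For large $n$, Bertrand's postulate gives an odd prime $p$ with $n^{\epsilon/4}\le8^p\le n^{\epsilon/2}$. Let $\mathcal E$ be the set of vectors in $\{0,1\}^{3p}$ of even weight, so $|\mathcal E|=8^p/2$. Write $\Delta$ for Hamming distance, and define
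\begin{align*}
s(x,y)&=\frac1{3p}\sum_k(-1)^{x_k+y_k},\\
\gamma(x,y)&=\Big(1-\frac{\Delta(x,y)}{2p}\Big)^2=\frac{1+6s(x,y)+9s(x,y)^2}{16}.
\end{align*}
Then $0\le\gamma\le1$ and $\gamma(x,x)=1$. The kernel $s$ is positive semidefinite, and by the Schur product theorem so is $\gamma-1/16$.

Call $A\subseteq\mathcal E$ a \emph{clique} if $\gamma>0$ on $A\times A$. Distances between distinct members of a clique are even, lie in $(0,3p]$, and differ from $2p$. So none is divisible by $p$. Over the field with $p$ elements, the function $z\mapsto1-\Delta(x,z)^{p-1}$, for $x\in A$, therefore equals $1$ at $x$ and $0$ on the rest of $A$. These functions are linearly independent. Since $\Delta(x,z)$ is affine in $z$, they lie in the span of the multilinear monomials of degree less than $p$. Thus
\[
|A|\le\sum_{k<p}\binom{3p}k\le2^p\sum_{k=0}^{3p}\binom{3p}k2^{-k}=(27/4)^p.
\]
For large $n$, this gives $|A|/|\mathcal E|\le2(27/32)^p\le n^{-\epsilon/50}$.

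\emph{Step 2: sampling.} Fix $t=\lceil50/\epsilon\rceil$ and $a=4^{-t}$. Draw $x_1,\dots,x_n$ independently and uniformly from $\mathcal E^t$, and put
\[
\Gamma_{ij}=\prod_{l=1}^t\gamma(x_i^l,x_j^l).
\]
This matrix has unit diagonal and nonnegative entries. Expanding the product shows that $(\Gamma_{ij}-a^2)$ is positive semidefinite.

If $\Gamma_{ij}>0$ for all $i,j$ in some index set, the corresponding points lie in a product of $t$ cliques. There are at most $2^{tn^{\epsilon/2}}$ such products, and each has probability at most $1/n$. With $r=\lceil n^\epsilon\rceil$, the probability that some product contains $r$ of the sampled points is at most
\[
2^{tn^{\epsilon/2}}\binom nrn^{-r}\le2^{tn^{\epsilon/2}}/r!\to0.
\]
The coordinates of a uniform element of $\mathcal E$ are pairwise independent fair bits, so $\E s(x,y)^2=1/(3p)$ for independent uniform $x,y$. Since $|\gamma-1/16|\le|s|$, we get $\E|\Gamma_{ij}-a^2|\le t/\sqrt{3p}\to0$ for $i\neq j$. We may therefore fix the points so that every index set on which $\Gamma$ is positive has at most $n^\epsilon$ members, and
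\begin{equation}\label{eq:flat}
n^{-2}\sum_{i,j}|\Gamma_{ij}-a^2|\to0.
\end{equation}

\emph{Step 3: the coins.} Let $G_i=a\xi+\sqrt{1-a^2}\,G_i'$. Here $\xi$ is standard normal, and $G'$ is an independent centered Gaussian vector with covariances $\Gamma'_{ij}=(\Gamma_{ij}-a^2)/(1-a^2)$. Then $(G_i)$ has covariance matrix $\Gamma$. Let the $U_i$ be independent uniform variables on $[0,1]$, independent of the Gaussians. With $\eta=(2n)^{-1/2}$, define
\[
Y_i=\one\{G_i>0\},\qquad X_i=\one\{U_i+\eta Y_i>(1+\eta)/2\}.
\]
A Gaussian vector with nonnegative covariances is associated \citep{Pitt}. Association is preserved by adjoining independent variables and by nondecreasing maps \citep{EPW}. So $X$ is associated.

Given $Y$, the $X_i$ are independent with means $\frac12+\eta(Y_i-\frac12)$. They are therefore fair coins, and $\cov(X_i,X_j)=\eta^2\cov(Y_i,Y_j)$ for $i\neq j$. This covariance lies in $[0,1/(8n)]$ and vanishes when $\Gamma_{ij}=0$, which proves (i) and (ii).

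Gebelein's inequality states that the correlation between functions of two jointly normal variables is at most, in absolute value, the absolute correlation of the variables. It gives $|\cov(Y_i,Y_j\mid\xi)|\le|\Gamma'_{ij}|$. By \eqref{eq:flat},
\[
\frac1n\sum_iY_i-\Phi\Big(\frac{a\xi}{\sqrt{1-a^2}}\Big)\to0\quad\text{in }L^2.
\]
Given $Y$, each $X_i$ has variance $(1-\eta^2)/4$. By the Berry--Esseen theorem, the conditional law of $n^{-1/2}\sum_i(X_i-\E[X_i\mid Y])$ converges to $\Nrm(0,1/4)$, uniformly in $Y$. Hence
\[
\frac S{\sqrt n}\wkto\frac{\xi'}2+\frac1{\sqrt2}\left(\Phi\Big(\frac{a\xi}{\sqrt{1-a^2}}\Big)-\frac12\right),
\]
where $\xi'$ is a standard normal variable independent of $\xi$. Since $a>0$ does not depend on $n$, the second summand is bounded and nonconstant. By Cram\'er's theorem the limit is not normal, which proves (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon and Szegedy(1999)]{AS} N. Alon and M. Szegedy. Large sets of nearly orthogonal vectors. \emph{Graphs Combin.} 15, 1999.

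\bibitem[Bulinski(2011)]{Bulinski} A. Bulinski. On the Newman conjecture. arXiv:1104.4180, 2011.

\bibitem[Cai et~al.(2026)]{CSZ} Z.-J. Cai, Q.-M. Shao, and Z.-S. Zhang. Refined Berry--Esseen bounds under local dependence. arXiv:2602.02217, 2026.

\bibitem[Chandrasekhar et~al.(2023)]{CJMT} A. G. Chandrasekhar, M. O. Jackson, T. H. McCormick, and V. Thiyageswaran. General covariance-based conditions for central limit theorems with dependent triangular arrays. arXiv:2308.12506, 2023.

\bibitem[Chatterjee(2009)]{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.

\bibitem[Cox and Grimmett(1984)]{CoxGrimmett} J. T. Cox and G. Grimmett. Central limit theorems for associated random variables and the percolation model. \emph{Ann. Probab.} 12, 1984.

\bibitem[Deville and Till\'e(1998)]{DT} J.-C. Deville and Y. Till\'e. Unequal probability sampling without replacement through a splitting method. \emph{Biometrika} 85, 1998.

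\bibitem[Eldan(2022)]{Eldan} R. Eldan. Second-order bounds on correlations between increasing families. \emph{Combinatorica} 42, 2022.

\bibitem[Esary et~al.(1967)]{EPW} J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1967.

\bibitem[Forsstr\"om et~al.(2024)]{FGS} M. P. Forsstr\"om, N. Gantert, and J. E. Steif. Poisson representable processes. arXiv:2401.13412, 2024.

\bibitem[Frankl and Wilson(1981)]{FW} P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. \emph{Combinatorica} 1, 1981.

\bibitem[Gladkov(2023)]{Gladkov} N. Gladkov. A strong FKG inequality for multiple events. arXiv:2305.02653, 2023.

\bibitem[Goldstein and Wiroonsri(2018)]{GW} L. Goldstein and N. Wiroonsri. Stein's method for positively associated random variables with applications to the Ising and voter models, bond percolation, and contact process. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54, 2018.

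\bibitem[Herrndorf(1984)]{Herrndorf} N. Herrndorf. An example on the central limit theorem for associated sequences. \emph{Ann. Probab.} 12, 1984.

\bibitem[Janisch(2026)]{Janisch} M. Janisch. A truncated-moment Berry--Esseen bound for dependency graphs. arXiv:2611.36519, 2026.

\bibitem[Janisch and Leh\'ericy(2022)]{JL} M. Janisch and T. Leh\'ericy. Berry--Esseen-type estimates for random variables with a sparse dependency graph. arXiv:2212.02590, 2022.

\bibitem[Kahn(2022)]{Kahn} J. Kahn. A note on positive association. arXiv:2210.08653, 2022.

\bibitem[Mukherjee and Winstein(2026)]{MW} S. Mukherjee and V. Winstein. Approximate FKG inequalities for phase-bound spin systems, with applications to central limit theorems for exponential random graphs. arXiv:2601.07169, 2026.

\bibitem[Newman(1980)]{Newman} C. M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 1980.

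\bibitem[Nourdin and Peccati(2009)]{NP} I. Nourdin and G. Peccati. Stein's method on Wiener chaos. \emph{Probab. Theory Related Fields} 145, 2009.

\bibitem[Park et~al.(1996)]{PPS} C. G. Park, T. Park, and D. W. Shin. A simple method for generating correlated binary variates. \emph{Amer. Statist.} 50, 1996.

\bibitem[Pitt(1982)]{Pitt} L. D. Pitt. Positively correlated normal variables are associated. \emph{Ann. Probab.} 10, 1982.

\bibitem[Privault and Torrisi(2013)]{PT} N. Privault and G. L. Torrisi. Probability approximation by Clark--Ocone covariance representation. \emph{Electron. J. Probab.} 18, 2013.

\bibitem[Ross(2011)]{Ross} N. Ross. Fundamentals of Stein's method. \emph{Probab. Surv.} 8, 2011.

\bibitem[Srinivasan(2001)]{Srinivasan} A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. \emph{Proc. 42nd IEEE FOCS}, 2001.

\bibitem[Talagrand(1996)]{Talagrand} M. Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica} 16, 1996.

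\end{thebibliography}

\end{document}
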